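\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Mean}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\whp}{\textit{whp}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\title{Short Proofs for Walk-Based Partitioning\\ in the Planted Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming partitioner must place each vertex of a graph as it arrives.
Tsourakakis showed that counting walks of length $2$ through a small buffer
recovers a planted partition even when the gap $p-q$ of the model tends to zero,
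and that $2$ is the best constant length for the walks.

We give short, self-contained proofs of both results. The first follows from two
uses of Hoeffding's inequality. For the second, a one-line matrix identity
replaces the enumeration of pairs of overlapping walks on which the original
proof depends. The same identity yields a sharp form of the result: a threshold
on the number of walks of length $t$ between two vertices decides, with high
probability, whether they share a cluster if and only if
$p-q=\omega(n^{-1/(2t)})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph that is too large for one machine has to be split among several, in
parts of similar size with few edges between them. In the streaming model of
Stanton and Kliot \cite{SK12} this is done in one pass over the vertices. The
usual rules look at how many neighbors the new vertex has on each machine
\cite{SK12,TGRV14}, and Stanton \cite{Sta14} analyzed such rules on random graphs
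with a planted partition.

Tsourakakis \cite{Tso14} proposed to count longer walks. Consider $k$ hidden
clusters of equal size, with edge probability $p$ inside a cluster and $q<p$
between clusters. That paper calls two statements its main theoretical result.
The first \cite[Lemma 5]{Tso14} says that a streaming algorithm based on walks of
length $2$ recovers the clusters \whp\footnote{With high probability, that is,
with probability tending to $1$ as $n\to\infty$.} in sublinear time when
$p-q=\omega(1/\log n)$. The second \cite[Theorem 5]{Tso14} says that no other
constant length $t\ge 2$ tolerates as small a gap $p-q$.

The second statement is the harder one. The number of walks of length $t$ between
two vertices is a polynomial of degree $t$ in the edges, and its monomials are
dependent. The original proof imports a second moment estimate of Zhou and
Woodruff \cite{ZW04}, which comes from examining how two walks can overlap. We
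avoid this step altogether. If $A$ is the adjacency matrix and $Q$ is the matrix
of edge probabilities, then
\[
A^{t+1}-Q^{t+1}=A\,(A^t-Q^t)+(A-Q)\,Q^t .
\]
The first term is the previous error multiplied by a $0/1$ matrix. Every entry of
the second term is a sum of independent random variables. The triangle inequality
then gives the right order of magnitude.

{\bf Summary of our contributions.}
\begin{itemize}
\item We prove the recovery guarantee (Theorem~\ref{thm:stream}) by counting
common neighbors in the whole graph first and sampling afterwards. The principle,
concentration and a union bound, is that of \cite{Tso14}. The change of order
makes its preparatory lemmas on the contents of the buffer unnecessary.

\item We prove the optimality of length $2$ (Theorem~\ref{thm:length}). The
identity above replaces the estimate of \cite{ZW04}, and a binomial expansion
replaces the recurrence and diagonalization in \cite[Lemma 6]{Tso14}. The only
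probabilistic tools are the inequalities of Chebyshev and Hoeffding.

\item The argument in \cite{Tso14} finds a sufficient gap,
$p-q=\Omega\big((\log n/n)^{1/(2t)}\big)$, for each $t$, and compares these
bounds. We remove the logarithm and add the converse, so that longer walks are
shown to fail where length $2$ succeeds. The converse is extra: a reader who
wants only what is proved in \cite{Tso14} can skip it.
\end{itemize}

{\bf Structure of the paper.} Section~\ref{sec:related} covers earlier work and
our tools. Section~\ref{sec:analysis} contains the statements and proofs, and
Section~\ref{sec:concl} closes with an open question.

\section{Related Work}
\label{sec:related}

Section~\ref{sec:existing} places the proofs in context and records the ideas we
borrow. Section~\ref{sec:prelim} states the two inequalities that we cite.

\subsection{Existing Work}
\label{sec:existing}

\spara{Streaming graph partitioning.} The algorithm of Section~\ref{sec:path2} is
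due to Tsourakakis \cite{Tso14}, and follows the degree-based methods of
\cite{SK12,Sta14,TGRV14}. Yun, Lelarge and Proutiere \cite{YLP14} treat sparser
graphs with spectral streaming algorithms that misclassify a vanishing fraction of
the vertices.

\spara{Planted partition model.} Without the streaming restriction, Condon and
Karp \cite{CK01} and McSherry \cite{McS01} recover the clusters for gaps down to
$n^{-1/2+\epsilon}$. Counting common neighbors is a standard simpler method, see
Chen and Xu \cite{CX16} and G\"osgens and Dreveton \cite{GD25}.

\spara{Powers of the adjacency matrix.} The observation that one squaring is
better than any higher power is due to Zhou and Woodruff \cite{ZW04}. Their
Lemma~5, as it is reported in \cite{Tso14}, states that an entry of $A^t-Q^t$ has
second moment $\Theta(n^{2t-3})$. Lemma~\ref{lem:noise}(a) below reproves the
upper bound, which is the half used in \cite{Tso14}. Mukherjee and Zhang
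\cite{MZ22} study powers of logarithmic order of a shifted adjacency matrix. They
split the power according to the first occurrence of the noise matrix, bound some
of the terms as linear sums, and handle others by a random partition of the
indices. Our identity is a splitting of the same kind. Replacing one edge at a
time is also the idea of the counting lemma for dense graphs \cite{LS06}, and the
control of subgraph counts by common neighborhoods is familiar from quasi-random
graphs \cite{CGW89}. The point here is that for constant $t$ this device loses
only a constant factor, provided that the induction starts at $t=2$.

\spara{Lower bounds on fluctuations.} For the converse we perturb the edge
probabilities by an amount that cannot be detected reliably but that moves the
statistic. This is a contiguity argument in the sense of Le Cam. Chatterjee
\cite{Cha19} develops such perturbations into a general method.

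\subsection{Theoretical Preliminaries}
\label{sec:prelim}

We write $\|X\|_2=\Mean{X^2}^{1/2}$ and use Chebyshev's inequality in the form
$\Prob{|X|\ge a}\le\|X\|_2^2/a^2$. We also use the following bound
\cite[Theorem 1 and Section 6]{Hoe63}.

\begin{theorem}[Hoeffding]
\label{thm:hoeffding}
Let $X$ be a sum of at most $m$ independent random variables with values in
$[0,1]$, or the sum of $m$ uniform draws without replacement from a list of
numbers in $[0,1]$. Then $\Prob{|X-\Mean{X}|\ge a}\le 2e^{-2a^2/m}$ for all
$a>0$. In particular,
\[
\Prob{|X-\Mean{X}|\ge\sqrt{2m\log n}}\le 2n^{-4}.
\]
\end{theorem}

\section{The Algorithm and its Analysis}
\label{sec:analysis}

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and the model.
Section~\ref{sec:lemmas} computes the signal in a walk count and bounds the noise.
Section~\ref{sec:path2} proves the recovery guarantee, for which only
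Lemma~\ref{lem:signal} is needed. Section~\ref{sec:patht} compares the lengths.

\subsection{Notation}
\label{sec:notation}

The graph $G$ is simple, with vertex set $[n]$ and adjacency matrix $A$. For a
matrix $P$ we write $P^t_{uv}$ for the $(u,v)$ entry of $P^t$. Thus $A^t_{uv}$ is
the number of walks of length $t$ from $u$ to $v$. If the entries of $P$ lie in
$[0,1]$, then those of $P^t$ lie in $[0,n^{t-1}]$. The integers $k\ge2$ and
$t\geq 2$ are constants, $n$ is large, and logarithms are natural. As in
\cite{Tso14}, we ignore rounding.

\subsection{Planted Partition Model}
\label{sec:model}

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. In the random
graph $G(P)$, each pair $u\ne v$ is an edge with probability $P_{uv}$,
independently of the other pairs. There are no loops, whatever the diagonal of $P$.

Let $\Psi:[n]\to[k]$ divide the vertices into $k$ clusters of size $n/k$, and let
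$0<q<p\le1$, where $p$ and $q$ may depend on $n$. Let $J$ be the all-ones matrix,
and let $K_{uv}$ be $1$ if $\Psi(u)=\Psi(v)$ and $0$ otherwise. The planted
partition model $G(n,k,p,q)$ is $G(Q)$ with
\[
Q=qJ+(p-q)K .
\]
In the streaming setting the vertices arrive, each with its incident edges, in a
uniformly random order that is independent of $G$.

\subsection{Two useful lemmas}
\label{sec:lemmas}

The first lemma gives the signal.

\begin{lemma}
\label{lem:signal}
The entry $Q^t_{uv}$ takes one value $p_t$ when $\Psi(u)=\Psi(v)$ and one value
$q_t$ otherwise, and
\[
\Delta_t:=p_t-q_t=(p-q)^t(n/k)^{t-1}.
\]
\end{lemma}

\begin{proof}
We have $K^2=(n/k)K$, $JK=KJ=(n/k)J$ and $J^2=nJ$. In the expansion of
$(qJ+(p-q)K)^t$, every term containing $J$ is therefore a multiple of $J$. The
remaining term is $(p-q)^tK^t=\Delta_tK$.
\end{proof}

The second lemma bounds the noise. It does not use the cluster structure.

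\begin{lemma}
\label{lem:noise}
Let $G\sim G(P)$, let $t\ge2$ be a constant, and put $\sigma=n^{t-3/2}$.
\begin{enumerate}
\item[(a)] For all $u\ne v$, we have $\|A^t_{uv}-P^t_{uv}\|_2\le 2t\sigma$.
\item[(b)] With high probability, $|A^t_{uv}-P^t_{uv}|\le 2t\sigma\sqrt{\log n}$
for all $u\ne v$ simultaneously.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D_s=A^s-P^s$. For $u\ne v$ and $2\le s<t$ define
\[
X_1(u,v)=\sum_{w\ne u,v}(A_{uw}A_{wv}-P_{uw}P_{wv}),\qquad
X_s(u,v)=\sum_{w\ne u}(A_{uw}-P_{uw})\frac{P^s_{wv}}{n^{s-1}} .
\]
Each of these is a sum of at most $n$ independent $[0,1]$-valued variables, minus
its mean. Restoring the terms $w=u,v$ in $X_1$ gives
\begin{equation}
\label{eq:base}
|D_2(u,v)|\le 2+|X_1(u,v)| .
\end{equation}
For $s\ge2$, the identity $D_{s+1}=AD_s+(A-P)P^s$ gives
\begin{equation}
\label{eq:step}
|D_{s+1}(u,v)|\le\sum_{w\ne v}|D_s(w,v)|+n^{s-1}\big(2+|X_s(u,v)|\big).
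\end{equation}
Here the $2$ accounts for the term $w=v$ of the first product and the term $w=u$
of the second, each at most $n^{s-1}$ in absolute value.

(a) Variances add, so $2+\|X_s(u,v)\|_2\le 2+\sqrt n/2\le2\sqrt n$. Let
$e_s=\max_{u\ne v}\|D_s(u,v)\|_2$. By the triangle inequality, \eqref{eq:base} and
\eqref{eq:step} give
\[
e_2\le2\sqrt n,\qquad e_{s+1}\le n\,e_s+2n^{s-1/2}.
\]
By induction, $e_t\le2(t-1)n^{t-3/2}$.

(b) By Theorem~\ref{thm:hoeffding} and a union bound over fewer than $tn^2$ sums,
\whp\ we have $2+|X_s(u,v)|\le2\sqrt{n\log n}$ for all $s,u,v$. On this event the
same recursion holds for $e_s=\max_{u\ne v}|D_s(u,v)|/\sqrt{\log n}$.
\end{proof}

\subsection{Path-$2$ classification}
\label{sec:path2}

The algorithm of \cite{Tso14} is shown below. Here $\delta>0$ is any constant, and
\[
r=\log^6n,\qquad M=\frac{p^2+(k-1)q^2}{k}\,r .
\]

\medskip
\noindent\framebox{\begin{minipage}{0.96\linewidth}
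\begin{enumerate}
\item Hold the first $B=\log^{6+\delta}n$ vertices without classifying them.
\item Among the held vertices, choose a uniformly random set $S$ of size
$3k\log n$ and a uniformly random set $R$ of size $r$. Write
$c(u,v)=\sum_{w\in R}A_{uw}A_{wv}$.
\item When a later vertex $v$ arrives, let $f(v)$ be the smallest $x\in S$ with
$c(v,x)\ge M-M^{2/3}$. Place $v$ on the machine reserved for $f(v)$, using a new
machine for each new value of $f$.
\item At the end of the stream, apply step 3 to the held vertices.
\end{enumerate}
\end{minipage}}
\medskip

We have corrected one slip. In \cite{Tso14} the value of $M$ is printed without
the factor $1/k$. By \eqref{eq:count} below, \whp\ no two distinct vertices would
reach that larger threshold.

\begin{theorem}
\label{thm:stream}
Let $G\sim G(n,k,p,q)$ with $p,q=\Theta(1)$ and $p-q=\omega(1/\log n)$. Then \whp\
the algorithm outputs exactly the planted partition. It runs in time
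$O(n\,\mathrm{polylog}\,n)$, which is sublinear in the number of edges.
\end{theorem}

\begin{proof}
{\bf Correctness:} Since the order of the stream is random, each of $S$ and $R$ is
a uniformly random subset of $[n]$ of its size, independent of $G$. Hence $S$
meets every cluster, except with probability at most
$k(1-1/k)^{3k\log n}\le kn^{-3}$.

Let $u\ne v$. The entry $A^2_{uv}$ is a sum of $n-2$ independent indicators, and
its mean is within $2$ of $Q^2_{uv}$. Given $G$, the count $c(u,v)$ is the sum of
$r$ draws without replacement from the $n$ numbers $A_{uw}A_{wv}$, and its mean is
$\frac rnA^2_{uv}$. Apply Theorem~\ref{thm:hoeffding} to both sums and take a
union bound. With probability at least $1-4n^{-2}$, all pairs $u\ne v$ satisfy
\begin{equation}
\label{eq:count}
\Big|c(u,v)-\frac rnQ^2_{uv}\Big|
\le\sqrt{2r\log n}+\frac rn\big(\sqrt{2n\log n}+2\big)\le2\log^{7/2}n .
\end{equation}
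If $\Psi(u)=\Psi(v)$, then $Q^2_{uv}=\frac nk(p^2+(k-1)q^2)$, so
$\frac rnQ^2_{uv}=M$. Otherwise $\frac rnQ^2_{uv}=M-(p-q)^2r/k$ by
Lemma~\ref{lem:signal}. The hypotheses give
\[
M^{2/3}=\Theta(\log^4n),\qquad (p-q)^2r/k=\omega(\log^4n),
\]
while the error in \eqref{eq:count} is $o(\log^4 n)$. Therefore
\[
c(u,v)\ge M-M^{2/3}\quad\Longleftrightarrow\quad\Psi(u)=\Psi(v).
\]
This also holds for $u=v$, because $c(v,v)\ge c(v,y)$ for any other vertex $y$ of
the same cluster. So for every $v$, the vertex $f(v)$ is the smallest element of
$S$ in the cluster of $v$.

{\bf Running time:} As in \cite{Tso14}, an adjacency test takes constant time.
Steps 1 and 2, including storing the edges among the held vertices, take
polylogarithmic time. Each vertex then costs $O(|S|\,r)=O(\log^7n)$ operations.
The number of edges is $\Theta(n^2)$ \whp, by Theorem~\ref{thm:hoeffding}.
\end{proof}

\subsection{Path-$t$ classification}
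\label{sec:patht}

We now compare walk lengths. As in \cite{Tso14}, walks are counted in the whole
graph.

\begin{definition}
\label{def:decide}
Length $t$ {\em decides} if there is a threshold $\theta=\theta(n,k,p,q,t)$ such
that, for a given pair $u\ne v$, \whp\ $A^t_{uv}\ge\theta$ if $\Psi(u)=\Psi(v)$,
and \whp\ $A^t_{uv}<\theta$ if $\Psi(u)\ne\Psi(v)$.
\end{definition}

By symmetry, the choice of the pair does not matter. The proof in \cite{Tso14}
compares two walk counts with each other, and Remark~\ref{rem:compare} gives the
same result for that rule.

\begin{theorem}
\label{thm:length}
Let $G\sim G(n,k,p,q)$ with $p(1-p),\,q(1-q)=\Theta(1)$, and let $t\ge2$ be a
constant.
\begin{enumerate}
\item[(a)] Length $t$ decides if and only if $p-q=\omega(n^{-1/(2t)})$.
\item[(b)] If $(p-q)^t>4tk^{t-1}\sqrt{\log n/n}$, then \whp\ a single threshold
gives the right answer for all pairs, and so recovers the partition.
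\end{enumerate}
In particular, $t=2$ allows the smallest gap.\footnote{The statement of
\cite[Theorem 5]{Tso14} has the word ``largest''. The introduction of that paper,
and the text preceding the theorem, make clear that ``smallest'' is meant.}
Length $2$ decides whenever some constant length $t\geq 3$ does, and for
$p-q=n^{-1/5}$ it is the only constant length $t\ge2$ that decides.
\end{theorem}

\begin{proof}
Put $\sigma=n^{t-3/2}$. By Lemma~\ref{lem:signal},
\[
\Delta_t/\sigma=k^{1-t}\sqrt n\,(p-q)^t ,
\]
so the condition in (a) says that $\Delta_t/\sigma\to\infty$.

{\bf Sufficiency:} Take $\theta=(p_t+q_t)/2$. A wrong answer for $u,v$ requires
$|A^t_{uv}-Q^t_{uv}|\ge\Delta_t/2$. By Lemma~\ref{lem:noise}(a) and Chebyshev's
inequality, this has probability at most $(4t\sigma/\Delta_t)^2\to0$. The
hypothesis of (b) says that $\Delta_t/2>2t\sigma\sqrt{\log n}$, so (b) follows from
Lemma~\ref{lem:noise}(b).

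{\bf Necessity:} Suppose that $\theta$ is as in Definition~\ref{def:decide}. By
Lemma~\ref{lem:noise}(a), in any graph $G(P)$ an off-diagonal entry of $A^t$ is
within $4t\sigma$ of the same entry of $P^t$ with probability at least $3/4$.
Taking $P=Q$ and a pair from different clusters, we get for large $n$
\begin{equation}
\label{eq:low}
\theta>q_t-4t\sigma .
\end{equation}

Now let $u\ne v$ lie in the same cluster. Fix a constant $L>0$ and put
$\epsilon=L/\sqrt n$. Let $\tilde Q$ be $Q$ with every entry in row $u$ or column
$u$ multiplied by $1-\epsilon$, and let $\mu$ and $\tilde\mu$ be the laws of $G(Q)$
and $G(\tilde Q)$. By the Cauchy--Schwarz inequality and the independence of the
edges, every event $F$ satisfies
\[
\tilde\mu(F)^2\le\mu(F)\sum_G\frac{\tilde\mu(G)^2}{\mu(G)}
=\mu(F)\prod_{w\ne u}\Big(1+\frac{\epsilon^2Q_{uw}}{1-Q_{uw}}\Big)
\le\mu(F)\,e^{L^2/(1-p)} .
\]
The last factor is bounded, so $A^t_{uv}\ge\theta$ holds \whp\ under $\tilde\mu$
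as well. On the other hand, every walk from $u$ begins with an entry of row $u$,
and $p_t\ge q^tn^{t-1}$. Hence
\[
\tilde Q^t_{uv}\le(1-\epsilon)p_t\le p_t-Lq^t\sigma .
\]
Taking $P=\tilde Q$, we get for large $n$
\begin{equation}
\label{eq:high}
\theta\le p_t-Lq^t\sigma+4t\sigma .
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:high} give $\Delta_t/\sigma>Lq^t-8t$ for
large $n$. Since $q=\Theta(1)$ and $L$ is arbitrary, $\Delta_t/\sigma\to\infty$.

The final assertions follow from (a), because
$n^{-1/4}\ll n^{-1/5}\ll n^{-1/(2t)}$ for $t\ge3$.
\end{proof}

\begin{remark}
\label{rem:compare}
The rule in \cite{Tso14} takes a third vertex $y$ in the cluster of $v$ and
answers ``same cluster'' for $u,v$ when $|A^t_{yv}-A^t_{uv}|\le\theta$.
Theorem~\ref{thm:length}(a) holds for this rule too. For sufficiency take
$\theta=\Delta_t/2$, since \whp\ both entries are within $\Delta_t/5$ of the
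entries of $Q^t$. For necessity, note that in any $G(P)$ both entries are within
$4t\sigma$ of those of $P^t$ with probability at least $1/2$. Taking $P=Q$ and $u$
in another cluster gives $\theta<\Delta_t+8t\sigma$. Now take $P=\tilde Q$ and $u$
in the cluster of $v$. Only walks through $u$ are affected by the perturbation, so
$\tilde Q^t_{yv}\ge p_t-tn^{t-2}$, and therefore
$\theta\ge(Lq^t-8t-o(1))\sigma$. Again $\Delta_t/\sigma\to\infty$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

Both main results of \cite{Tso14} reduce to bounds on sums of independent or
sampled variables. Each additional step of the walk multiplies the noise by order
$n$ but the signal by only $(p-q)n/k$, and this is why length $2$ is best.

Our converse concerns the two rules of Section~\ref{sec:patht}. Some restriction
on the rule is unavoidable, since for odd $t$ the whole matrix $A^t$ determines
$A$. We leave open whether the converse holds for every function of the single
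entry $A^t_{uv}$.

\begin{thebibliography}{TGRV14}

\bibitem[Cha19]{Cha19}
S.~Chatterjee. A general method for lower bounds on fluctuations of random
variables. {\em Annals of Probability}, 47(4), 2019. arXiv:1706.04290.

\bibitem[CGW89]{CGW89}
F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson. Quasi-random graphs.
{\em Combinatorica}, 9(4):345--362, 1989.

\bibitem[CK01]{CK01}
A.~Condon and R.~M. Karp. Algorithms for graph partitioning on the planted
partition model. {\em Random Structures and Algorithms}, 18(2):116--140, 2001.

\bibitem[CX16]{CX16}
Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and
submatrix localization with a growing number of clusters and submatrices.
{\em Journal of Machine Learning Research}, 17, 2016.

\bibitem[GD25]{GD25}
M.~G\"osgens and M.~Dreveton. Recovering small communities in the planted
partition model. arXiv:2504.01663, 2025.

\bibitem[Hoe63]{Hoe63}
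W.~Hoeffding. Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[LS06]{LS06}
L.~Lov\'asz and B.~Szegedy. Limits of dense graph sequences.
{\em Journal of Combinatorial Theory, Series B}, 96(6):933--957, 2006.

\bibitem[McS01]{McS01}
F.~McSherry. Spectral partitioning of random graphs. In {\em FOCS}, pages
529--537, 2001.

\bibitem[MZ22]{MZ22}
C.~S. Mukherjee and J.~Zhang. Detecting hidden communities by power iterations
with connections to vanilla spectral algorithms. arXiv:2211.03939, 2022.

\bibitem[SK12]{SK12}
I.~Stanton and G.~Kliot. Streaming graph partitioning for large distributed
graphs. In {\em KDD}, 2012.

\bibitem[Sta14]{Sta14}
I.~Stanton. Streaming balanced graph partitioning algorithms for random graphs.
In {\em SODA}, 2014. arXiv:1212.1121.

\bibitem[TGRV14]{TGRV14}
C.~E. Tsourakakis, C.~Gkantsidis, B.~Radunovi\'c, and M.~Vojnovi\'c. FENNEL:
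Streaming graph partitioning for massive scale graphs. In {\em WSDM}, 2014.

\bibitem[Tso14]{Tso14}
C.~E. Tsourakakis. Streaming graph partitioning in the planted partition model.
arXiv:1406.7570, 2014.

\bibitem[YLP14]{YLP14}
S.-Y. Yun, M.~Lelarge, and A.~Proutiere. Streaming, memory limited algorithms for
community detection. arXiv:1411.1279, 2014.

\bibitem[ZW04]{ZW04}
H.~Zhou and D.~Woodruff. Clustering via matrix powering. In {\em PODS}, pages
136--142, 2004.

\end{thebibliography}

\end{document}
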